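# Times and Norms of Approximate Controllability for Nonautonomous Integrodifferential Equations with State-dependent Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear nonautonomous parabolic integrodifferential system in a separable Banach space, we consider the pairs $(\tau,\alpha)$, with $\tau>0$ and $0\le\alpha<1$, for which the system is approximately controllable at time $\tau$ in the fractional power norm of order $\alpha$. We prove that the sets of pairs which occur are exactly the $G_\delta$ sets that are stable under lowering $\alpha$. Each occurs under the structural assumptions of Diop, Elghandouri and Ezzinbi, so the conclusion of their controllability theorem extends to no other final time and to no stronger fractional power norm. Each also occurs for a one-dimensional heat equation with a control on a proper subinterval, a bounded nonlinearity with state-dependent delay, and a smooth positive memory kernel $C(t,s,\xi)$ arbitrarily close to $\frac14e^{-(t-s)}$. For instance, this equation can be approximately controllable exactly at the irrational times.

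## 1. Introduction

Integrodifferential equations describe materials whose response depends on their past. A standard example, going back to Coleman and Gurtin [3], is the heat equation with memory
$$
\frac{\partial y}{\partial t}(t,\xi)=\Delta y(t,\xi)+\int_0^tC(t,s,\xi)\,\Delta y(s,\xi)\,ds .
$$
For a homogeneous material that does not age, $C$ depends only on $t-s$. Aging makes $t$ and $s$ enter separately, and inhomogeneity brings in $\xi$. A source term may also react after a lag determined by the current temperature, which leads to a state-dependent delay.

A system is approximately controllable when the states that can be reached at time $\tau$ are dense. This involves two choices, a time and a norm. For the classical heat equation neither choice matters. For a linear autonomous equation with convolution memory, controllability at one time persists at all later times, because the control can be postponed. The dependence on time is then described by a minimal time, as it is for the null controllability of the parabolic systems in [1].

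Several works treat space-independent convolution kernels. In [2], the authors proved approximate controllability for a class of completely monotone kernels, and in [14] for a constant kernel in a term of order zero. In [8], the authors obtained it at every time for every $C^1$ kernel. Null controllability generally fails [7, 8]. In [13], this failure was recently extended, under nondegeneracy conditions, to memory terms of order zero with kernels depending on $(t,s,\xi)$.

In [4], extending [5], the authors studied
$$
\begin{cases}
x'(t)=-A(t)x(t)+\displaystyle\int_0^tG(t,s)x(s)\,ds+F(t,x_{\rho(t,x_t)})+Bu(t), & t\in[0,\tau],\\
x(t)=\phi(t), & t\le0 .
\end{cases}\tag{1.1}
$$
Their structural assumptions are Grimmer's conditions $(R_1)$–$(R_3)$, the parabolicity conditions $(C_1)$–$(C_3)$, a commutation condition $(H_0)$, a phase space condition $(H_1)$ and a compactness condition $(H_2)$. Their Theorem 5.1 states that, for bounded continuous $F$, approximate controllability of the linear part at time $\tau$ passes to (1.1). The conclusion concerns that single time and the norm of $X$, although the solutions live in a fractional power space $X_\alpha$. They apply it, for every $\tau$, to a heat equation with a kernel $C(t,s)$.

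The purpose of this work is to determine what can happen at the other times and in the other norms. Put $\Pi=(0,\infty)\times[0,1)$. We call $S\subset\Pi$ **admissible** if it is a $G_\delta$ set and if $(\tau,\alpha)\in S$ implies $(\tau,\alpha')\in S$ for $0\le\alpha'\le\alpha$. We prove the following.

1. Under the structural assumptions of [4], the pairs $(\tau,\alpha)$ for which the linear part is approximately controllable form an admissible set, and every admissible set occurs (Theorems 3.1 and 3.2). The set $\{(\tau_0,0)\}$ shows that [4, Theorem 5.1] is optimal in both respects (Corollary 5.2).
2. Every admissible set occurs for the heat equation of [4], controlled on a proper subinterval, once its kernel may depend on $\xi$. An arbitrarily small smooth perturbation of $\frac14e^{-(t-s)}$ suffices (Theorem 6.1).

Thus approximate controllability of a scalar heat equation can be lost and regained in every time interval. We know of no earlier result of this kind. The kernels in item 2 are not claimed to satisfy $(H_0)$, and they do not contradict the statement of [4] about space-independent kernels.

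Three ingredients have classical antecedents. Gluing solutions of increasing frequency, and defining a coefficient by dividing the error by the solution, is the method of Pliś and Cohen [9, Section 13.6]. Here the division takes place among Volterra kernels. Lemma 2.3 is in the spirit of the Hahn–Sierpiński description of convergence sets [12], and the classification resembles that of point spectra by $F_\sigma$ sets [10]. The fixed point argument of Section 5 is standard, see [11]. The main difficulty is to arrange that, at every time simultaneously, the adjoint equation has exactly one line of invisible solutions, with prescribed regularity.

We write $\|\cdot\|_\alpha$ for the norm of $X_\alpha$, $\langle\cdot,\cdot\rangle$ for duality pairings, $\chi_\omega$ for the indicator function of $\omega$, and $c$ for constants.

Section 2 contains the setting and a lemma on admissible sets. Section 3 gives the classification for the linear part. In Section 4 we construct a memory kernel that is local in space. Section 5 treats equation (1.1), and Section 6 the heat equation.

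## 2. Preliminaries

### 2.1. Resolvent operators and fractional powers

Let $X$ be a separable Banach space, $U$ a Hilbert space and $B\in\mathcal L(U,X)$. Fix $t_0$ and put $A=A(t_0)$. We assume that $-A$ generates an exponentially decaying analytic semigroup, and set $X_\alpha=D(A^\alpha)$.

Let $R(t,s)$ be the resolvent operator of Grimmer [6]. The linear equation with initial value $x_0$ and source $f$ has the mild solution
$$
R(t,0)x_0+Wf(t),\qquad Wf(t)=\int_0^tR(t,s)f(s)\,ds .
$$
Under $(R_1)$–$(R_3)$, the resolvent operator exists, and this solution is strict when $x_0\in D(A)$ and $f\in C^1$ [6, Theorem 3.7 and Corollary 3.8]. These conditions hold if $A(t)$ is constant and $G$ is bounded in $\mathcal L(D(A),X)$ together with all its derivatives.

We use two properties.

**(P₁)** If $f\in L^\infty_{\rm loc}([0,\infty);X)$ and $0\le\gamma<1$, then $Wf\in C([0,\infty);X_\gamma)$.

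**(P₂)** For $\tau>0$ and $\gamma,\nu\in[0,1)$, the map $W:L^\infty(0,\tau;X)\to C([0,\tau];X_\gamma)$ is compact. Moreover, if $x_0\in X_\nu$, then $R(\cdot,0)x_0\in C([0,\tau];X_\nu)$ and $R(\tau,0)x_0\in X_\gamma$.

**Remark 2.1.** In the setting of [4], $Wf$ is continuous in $X$, and it is locally bounded in every $X_\gamma$, $\gamma<1$, by [4, Lemma 2.14] and $(H_0)$. The moment inequality then gives (P₁).

Both properties hold if $A(t)=A$ has compact inverse and $G$ is continuous in $\mathcal L(X)$. Indeed, the mild solution is then
$$
e^{-tA}x_0+\int_0^te^{-(t-s)A}\tilde f(s)\,ds,\qquad \|\tilde f\|_{L^\infty}\le c(\|x_0\|+\|f\|_{L^\infty}).
$$
The integral is bounded in $C^\delta([0,\tau];X_{\gamma'})$ for $\gamma<\gamma'<1-\delta$, so the Arzelà–Ascoli theorem applies.

**Definition 2.2.** Put $\mathcal R(\tau)=\{W(Bu)(\tau):u\in L^\infty(0,\tau;U)\}$. The **controllability set** is
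$$
\mathcal S=\{(\tau,\alpha)\in\Pi:\ \mathcal R(\tau)\text{ is dense in }X_\alpha\}.
$$

Bounded controls ensure that the states belong to $X_\alpha$. For $\alpha=0$, square integrable controls give the same closure.

### 2.2. Admissible sets

The next lemma represents an admissible set as the divergence set of a series.

**Lemma 2.3.** *Let $S$ be admissible. There are numbers $\delta_i>0$ and smooth functions $\beta_i:\mathbb R\to[-1,1]$, each equal to $-1$ outside a compact subset of $(0,\infty)$, with the following property. If $\lambda_i>0$ and $\lambda_i^{\delta_i}\ge i$ for all $i\ge1$, then for $(\tau,\alpha)\in\Pi$,*
$$
\sum_i\lambda_i^{2(\beta_i(\tau)-\alpha)}<\infty\iff(\tau,\alpha)\notin S.\tag{2.1}
$$

*Proof.* Write $\Pi\setminus S$ as an increasing union of compact sets $K_j$, and put
$$
g_j(\tau)=\min\big(\{1\}\cup\{\alpha:(\tau,\alpha)\in K_j\}\big).
$$
These functions are lower semicontinuous and decrease to a limit $g_\infty$. By admissibility, $(\tau,\alpha)\notin S$ if and only if $g_j(\tau)\le\alpha$ for some $j$.

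Choose smooth functions $g_{j,m}$, $m\ge0$, such that
$$
g_{j,0}=-1,\qquad -1\le g_{j,m}\le g_j-\frac1{m+1},\qquad g_{j,m}\to g_j\ \text{pointwise as }m\to\infty.
$$
They are obtained by mollifying and lowering the Lipschitz functions $\inf_s(g_j(s)+m|\tau-s|)$. For $m\ge1$, the set
$$
V_{j,m}=\{\tau>0:\ g_{j,m-1}(\tau)<g_{j+m}(\tau)\}
$$
is open, and $V_{j,1}=(0,\infty)$. For given $j$ and $\tau$ there are two cases.

* **(a)** If $g_j(\tau)=g_\infty(\tau)$, then $\tau\in V_{j,m}$ for every $m$.
* **(b)** If $g_j(\tau)>g_\infty(\tau)$, then $\tau\in V_{j,m}$ for only finitely many $m$. For the largest of them, $g_{j,m}(\tau)\ge g_{j+m+1}(\tau)\ge g_\infty(\tau)$.

Choose $\theta_{j,m,l}\in C_c^\infty(V_{j,m};[0,1])$, $l\ge1$, so that at each point of $V_{j,m}$ only finitely many are nonzero and at least one equals $1$. Enumerate the triples $(j,m,l)$ by $i$, and set
$$
\beta_i=-1+\theta_{j,m,l}(1+g_{j,m}),\qquad \delta_i=\frac1{m+1}.
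$$

Suppose that $(\tau,\alpha)\notin S$. We have $\beta_i(\tau)\le\alpha-\delta_i$ whenever $g_j(\tau)\le\alpha$ or $\theta_{j,m,l}(\tau)=0$. Only finitely many $j$ satisfy $g_j(\tau)>\alpha$, and each of them is in case (b). Hence the $i$-th term of the series is at most $i^{-2}$ for all large $i$.

Suppose that $(\tau,\alpha)\in S$, so that $g_j(\tau)>\alpha$ for every $j$. If some $j$ is in case (a), each large $m$ gives an index $i$ with $\beta_i(\tau)=g_{j,m}(\tau)\ge\alpha$. Otherwise, each $j$ gives an index with $\beta_i(\tau)\ge g_\infty(\tau)\ge\alpha$. In either case infinitely many terms are at least $1$. ∎

## 3. The controllability set of the linear part

**Theorem 3.1.** *Assume that (P₁) holds. Then $\mathcal S$ is admissible.*

*Proof.* Stability under lowering $\alpha$ follows from the dense continuous embedding $X_\alpha\subset X_{\alpha'}$. Let $(d_j)$ be dense in $D(A)$, hence in every $X_\alpha$. For $u\in L^\infty(0,\infty;U)$ and $\alpha<\gamma<1$,
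$$
A^\alpha\big(W(Bu)(\tau)-d_j\big)=A^{\alpha-\gamma}A^\gamma\big(W(Bu)(\tau)-d_j\big)
$$
is continuous in $(\tau,\alpha)$. Therefore
$$
\mathcal S=\bigcap_{j,m}\ \bigcup_u\big\{(\tau,\alpha):\|W(Bu)(\tau)-d_j\|_\alpha<1/m\big\}
$$
is a $G_\delta$ set. ∎

Let $A_D=-\partial_\xi^2$ be the Dirichlet operator in $L^2(0,\pi)$. Its eigenvalues are $n^2$, and we denote its normalized eigenfunctions by $e_n$.

**Theorem 3.2.** *Let $S$ be admissible. Take $X=L^2(0,\pi)^2$, $A(t)=\operatorname{diag}(A_D,A_D)$ and $U=\mathbb R$. There are $B$ and a smooth $\mathcal L(X)$-valued kernel $G$, bounded together with all its derivatives, such that $R(t,s)$ commutes with all powers of $A$ and $\mathcal S=S$.*

*Proof.* Choose integers $N_1<N_2<\cdots$ with $N_i^{2\delta_i}\ge i$. Put $a_n(t)=n^{2\beta_i(t)}$ if $n=N_i$, and $a_n(t)=n^{-2}$ for the other $n$. By (2.1),
$$
\sum_na_n(\tau)^2n^{-4\alpha}<\infty\iff(\tau,\alpha)\notin S.\tag{3.1}
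$$
Let $b=\sum_ne_n/n$ and $Bu=(ub,0)$. Let $D_n(t)$ be the diagonal operator of rank two with
$$
D_n(t)b=a_{n+1}(t)e_n-a_n(t)e_{n+1}.
$$
Take a sequence $n(j)$ containing every positive integer infinitely often. Take nonzero functions $q_j\in C_c^\infty(2^{-j-1},2^{-j})$, and functions $\mu_j\in C_c^\infty(2^{-j},\infty)$ equal to $1$ on $[2^{1-j},j]$. Define
$$
P(t,s)=\sum_j\varepsilon_j\,\mu_j(t)\,q_j(s)\,D_{n(j)}(t).
$$
We choose $\varepsilon_j>0$ so small that the series and all its derivatives converge uniformly in $\mathcal L(L^2,D(A_D^m))$ for every $m$. Then $P$ is smooth and vanishes for $t\le s$. Set
$$
G(t,s)(x^1,x^2)=\big(0,\ (\partial_t+A_D)(-\partial_s+A_D)P(t,s)\,x^1\big).
$$
An integration by parts gives
$$
R(t,s)=\begin{pmatrix}e^{-(t-s)A_D}&0\\P(t,s)&e^{-(t-s)A_D}\end{pmatrix},
$$
which commutes with the powers of $A$.

A functional $(\varphi^1,\varphi^2)$ on $X_\alpha$ annihilates $\mathcal R(\tau)$ if and only if
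$$
\langle\varphi^1,e^{-(\tau-s)A_D}b\rangle+\sum_j\varepsilon_j\mu_j(\tau)q_j(s)\langle\varphi^2,D_{n(j)}(\tau)b\rangle=0,\qquad0<s<\tau.
$$
The sum vanishes near every point $s=2^{-j}$, and the first term is a Dirichlet series, analytic for $s<\tau$. Hence the condition forces $\varphi^1=0$.

Since the $q_j$ have disjoint supports, what remains is $\langle\varphi^2,D_n(\tau)b\rangle=0$ for every $n$. This says that the coefficients of $\varphi^2$ are proportional to $(a_n(\tau))_n$. By (3.1), a nonzero annihilator exists exactly when $(\tau,\alpha)\notin S$. ∎

## 4. Existence of a local kernel with a prescribed controllability set

The preceding example is a system, and its memory is nonlocal in space. In this section $X=L^2(0,\pi)$ and $A=A_D$, with the scale $X_\gamma$, $\gamma\in\mathbb R$. We consider the scalar equation
$$
y_t=y_{\xi\xi}+\int_0^tM(t,s,\xi)\,y(s,\xi)\,ds+\chi_\omega u,\qquad y(t,0)=y(t,\pi)=0.\tag{4.1}
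$$

Kernels are defined on $\mathcal T=\{(t,s)\in\mathbb R^2:s\le t\}$ and depend also on $\xi$. A kernel is **flat** if it vanishes with all its derivatives on $t=s$. We put
$$
(K\star L)(t,s,\xi)=\int_s^tK(t,r,\xi)L(r,s,\xi)\,dr,\qquad
|K|_l=\max_{|\mathbf j|\le l}\ \sup\ e^{(t-s)/2}|\partial^{\mathbf j}K|.
$$
Ordinary convolution on $[0,\infty)$ is written $*$.

The main result of this section is the following.

**Theorem 4.1.** *Let $\omega\subsetneq(0,\pi)$ be a nonempty open interval. Let $S$ be admissible, $l_0\in\mathbb N$ and $\varepsilon_0>0$. There is a smooth real flat kernel $M$, with every $|M|_l$ finite and $|M|_{l_0}<\varepsilon_0$, for which the controllability set of (4.1) is $S$. If $(\tau,\alpha)\in\Pi\setminus S$, the closure of $\mathcal R(\tau)$ in $X_\alpha$ has codimension one.*

We first build an adjoint solution that vanishes on $\omega$, using a chain of wave packets. We then alternate two small perturbations. One changes the amplitude of a packet as a function of $\tau$, and so prescribes the regularity of this solution. The other imposes a new constraint on all adjoint solutions that vanish on $\omega$.

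### 4.1. Wave packets

Let $\Sigma=\{z\ne0:|\arg z|<\pi/4\}$. A Banach space valued function of $z\ge0$, possibly with a parameter $t$, is called **$\Sigma$-analytic** if it has a jointly continuous extension to $z\in\overline\Sigma$ that is holomorphic in $\Sigma$. Convolution along segments preserves this property.

After a reflection, $\omega=(\xi_-,\xi_+)$ with $\xi_->0$. Take $k_0\ge5$ with $2^{2-k_0}\le\xi_-$. We will increase $k_0$ later, and the constants below do not depend on it. Fix $\Theta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For $k\ge k_0$, put
$$
\xi_k=\xi_--2^{-k},\qquad r_k=2^{-k-3},\qquad n_k=4^k,\qquad J_k=(\xi_k-n_k^{-1},\xi_k+n_k^{-1}),
$$
$$
f_k(\xi)=r_k^{-1/2}\,\Theta\Big(\frac{\xi-\xi_k}{r_k}\Big)\cos\big(n_k(\xi-\xi_k)\big),\qquad J=\bigcup_kJ_k.
$$
The $f_k$ have disjoint supports, and their norms in $X$ are bounded above and below. We have $f_k\ge\frac12r_k^{-1/2}$ on $J_k$, and $(n_k^2-A)f_k=0$ on $J$.

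**Lemma 4.2.**

(i) *Put $\psi_k(z)=e^{-zA}f_k-e^{-n_k^2z}f_k$. On $J$, all derivatives of $\psi_k$ vanish at $z=0$, and for every $N$,*
$$
|\partial^{\mathbf j}\psi_k(z,\xi)|\le c_{\mathbf j,N}\,n_k^{-N}e^{-\operatorname{Re}z},\qquad z\in\overline\Sigma,\ \xi\in J.
$$

(ii) *If $|c_k|\le n_k^2$, then $\sum c_kf_k$ converges absolutely in $X_{-2}$. For $0\le\alpha<1$, its sum belongs to $X_{-\alpha}$ if and only if $\sum c_k^2n_k^{-4\alpha}<\infty$.*

*Proof.* Write $D=n_k^2-A$. Since $D(e^{in_k\xi}v)=e^{in_k\xi}(2in_kv'+v'')$ and $r_k^{-1}=8n_k^{1/2}$, we have
$$
\|A^mD^Nf_k\|\le c_{m,N}\,n_k^{2m+3N/2}.\tag{4.2}
$$

(i) Taylor's formula gives
$$
\psi_k(z)=e^{-n_k^2z}\sum_{j=1}^{N-1}\frac{z^j}{j!}D^jf_k+\int_0^z\frac{w^{N-1}}{(N-1)!}\,e^{-n_k^2w}\,e^{-(z-w)A}D^Nf_k\,dw.
$$
The finite sum vanishes on $J$. By (4.2), the integral has norm at most $c\,e^{-\operatorname{Re}z}n_k^{2m-N/2}$ in $X_m$. This bounds the derivatives in $\xi$. On $J$ we have $\partial_z\psi_k=\partial_\xi^2\psi_k$ and $\psi_k(0)=0$, which gives the other assertions.

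(ii) Let $E_k$ be the orthogonal projection onto the $e_n$ with $n_k/2<n\le2n_k$. These projections are mutually orthogonal. For the other $n$ we have $|n^2-n_k^2|\ge\frac34n_k^2$, so (4.2) gives $\|f_k-E_kf_k\|=O(n_k^{-N})$ for every $N$. Hence $\sum c_k(f_k-E_kf_k)$ converges absolutely in $X$. For large $k$, the norm $\|E_kf_k\|_{-\gamma}$ is comparable to $n_k^{-2\gamma}$. Both claims follow. ∎

### 4.2. The adjoint equation

Let $\mathcal E$ be the Fréchet space of smooth real flat kernels that vanish for $\xi\notin J$ and have all norms $|\cdot|_l$ finite. For $M\in\mathcal E$ and $m\in\mathbb Z$, multiplication by $M(t,s,\cdot)$ has norm at most $c_m|M|_{2|m|}e^{-(t-s)/2}$ on $X_m$.

All derivatives of $M$ vanish outside $J$. Hence, by [9, Theorem 2.3.3], for $v\in X_{-2}$ and an open set $O\subset(0,\pi)$,
$$
v=0\text{ on }J\cap O\quad\Longrightarrow\quad M(t,s)v=0\text{ on }O.\tag{4.3}
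$$

Let $W_M$ be the operator $W$ of equation (4.1). For $\varphi_0\in X_{-2}$, let $\varphi\in C((-\infty,\tau];X_{-2})$ be the mild solution of
$$
-\varphi'(s)+A\varphi(s)=\int_s^\tau M(t,s)\varphi(t)\,dt,\qquad\varphi(\tau)=\varphi_0.\tag{4.4}
$$
Successive approximations show that $\varphi$ exists, is unique, and depends continuously on $(M,\varphi_0)$ on compact time intervals. Likewise, for $f\in C([0,\infty);X_2)$, the vector $W_Mf(\tau)\in X_2$ depends continuously on $(M,\tau)$. Fubini's theorem gives
$$
\langle\varphi_0,W_Mf(\tau)\rangle=\int_0^\tau\langle\varphi(s),f(s)\rangle\,ds.\tag{4.5}
$$

Let $\mathcal I_M(\tau)$ be the space of **invisible** data, that is, of those $\varphi_0\in X_{-2}$ for which $\varphi=0$ on $(0,\tau)\times\omega$. By (4.5), it is the annihilator of the vectors $W_Mu(\tau)$ with $u\in C_c^\infty((0,\infty)\times\omega)$. The map $u\mapsto W_Mu(\tau)$ is continuous from $L^q(0,\tau;X)$ to $X_\alpha$ for $q>1/(1-\alpha)$. Therefore
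$$
\text{the annihilator of }\mathcal R(\tau)\text{ in }X_{-\alpha}\text{ is }\mathcal I_M(\tau)\cap X_{-\alpha}.\tag{4.6}
$$

**Lemma 4.3.** *Let $M\in\mathcal E$ and $w\in C([0,\infty);X_2)$. Assume that $\langle\varphi_0,W_Mw(\tau)\rangle=0$ for all $\tau>0$ and $\varphi_0\in\mathcal I_M(\tau)$. For every $i\ge1$ there is a neighborhood of $M$ in which each $\tilde M$ satisfies*
$$
|\langle\varphi_0,W_{\tilde M}w(\tau)\rangle|\le\frac1i\|\varphi_0\|_{-2},\qquad\tau\in[1/i,i],\quad\varphi_0\in\mathcal I_{\tilde M}(\tau).
$$

*Proof.* Otherwise there are $M_n\to M$, $\tau_n\to\tau>0$ and unit vectors $\varphi_n\in\mathcal I_{M_n}(\tau_n)$ that violate the inequality. We may assume that $\varphi_n\rightharpoonup\varphi_0$ in $X_{-2}$. For every $f\in C([0,\infty);X_2)$, we have $W_{M_n}f(\tau_n)\to W_Mf(\tau)$ in $X_2$. Thus $\varphi_0\in\mathcal I_M(\tau)$ and $|\langle\varphi_0,W_Mw(\tau)\rangle|\ge1/i$, a contradiction. ∎

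### 4.3. A kernel with an invisible solution

**Lemma 4.4.** *Let $K$ and $L$ be smooth flat kernels. Assume that, for each $l$, their derivatives of order at most $l$ are bounded by $\kappa_le^{-(t-s)}$ and $\kappa_l'e^{-(t-s)}$ respectively, and that $\kappa_0\le\frac14$. Then the solution of $M+K\star M=L$ is smooth and flat, and*
$$
|M|_l\le c_l(1+\kappa_l)^l\kappa_l'.
$$

*Proof.* We have $M=\sum_{j\ge0}(-K)^{\star j}\star L$. By flatness, $\partial_t$ acts on the first factor and $\partial_s$ on the last, without boundary terms. The derivative $\partial_\xi$ obeys Leibniz's rule. A derivative of order at most $l$ of the $j$-th term is therefore bounded by
$$
(j+1)^l\,4^{l-j}(1+\kappa_l)^l\kappa_l'\,\frac{(t-s)^j}{j!}\,e^{-(t-s)}.
$$
Summing over $j$ gives the result. ∎

Fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Put
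$$
\eta_k(\xi)=\eta\big(n_{k-1}(\xi-\xi_{k-1})\big)-\eta\big(n_{k+1}(\xi-\xi_{k+1})\big),
$$
where the first term is replaced by $1$ if $k=k_0$. Then $\eta_kf_k=f_k$ and $\eta_k=0$ on $[\xi_-,\pi]$. The derivative $\eta_k'$ has compact support in $J_{k-1}\cup J_{k+1}$. Terms with an index below $k_0$ are omitted throughout.

A **profile** is a sequence $a=(a_k)$ of smooth positive functions on $\mathbb R$ such that $a_k-n_k^{-2}\in C_c^\infty(0,\infty)$ for all $k$, and $a_k=n_k^{-2}$ for large $k$. Define
$$
\Psi_a(t,s)=\sum_ka_k(t)\,\eta_k\,e^{-(t-s)A}f_k.
$$
The sum is locally finite for $\xi<\xi_-$. There we seek $M$ such that
$$
(-\partial_s-\partial_\xi^2)\Psi_a=\Psi_a\star M.\tag{4.7}
$$
The left side vanishes outside $J$. On $J_k$ we have
$$
\Psi_a=a_k(t)f_k\big(e^{-n_k^2(t-s)}+P_k\big),\qquad(-\partial_s-\partial_\xi^2)\Psi_a=a_k(t)f_k\,Q_k,
$$
where
$$
P_k=\sum_{|j-k|\le1}\frac{a_j(t)}{a_k(t)f_k}\,\eta_j\,\psi_j(t-s),\qquad
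Q_k=-\sum_{j=k\pm1}\frac{a_j(t)}{a_k(t)f_k}\big(2\eta_j'\partial_\xi\psi_j+\eta_j''\psi_j\big)(t-s).
$$
Both kernels are flat. Divide (4.7) by $a_k(t)f_k$ and apply $\partial_t+n_k^2$. Since both sides vanish at $t=s$, equation (4.7) is equivalent on $J_k$ to
$$
M+K_k\star M=L_k,\qquad K_k=(\partial_t+n_k^2)P_k,\quad L_k=(\partial_t+n_k^2)Q_k.\tag{4.8}
$$
The solution vanishes near $\partial J_k$, because $L_k$ does.

Take first the constant profile $a^0_k=n_k^{-2}$. The corresponding kernels $K_k^0$ and $L_k^0$ depend on time only through $t-s$. On $J_k$, each derivative of $1/f_k$ and of $\eta_{k\pm1}$ is bounded by a power of $n_k$. Hence, by Lemma 4.2(i), the constants $\kappa_l$ and $\kappa_l'$ are $O(n_k^{-N})$ for all $l$ and $N$.

For large $k_0$, Lemma 4.4 therefore applies on every $J_k$. The solutions of (4.8), extended by zero, form a kernel $M_0(t-s,\xi)\in\mathcal E$, and each of its norms tends to zero as $k_0\to\infty$. The same series converge along rays in $\overline\Sigma$, with sums that are $O(n_k^{-N})$ on compact sets. Thus $M_0$ is $\Sigma$-analytic with values in $C^4[0,\pi]$.

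We now fix $k_0$ so large that, in addition,
$$
|M_0|_{l_0}<\varepsilon_0,\qquad|M_0|_0\le\tfrac18,\qquad\|M_0(z)\|_{\mathcal L(X_{-2})}\le\tfrac14e^{-z/2}\quad(z\ge0).\tag{4.9}
$$

**Definition 4.5.** A **model** is a triple $(a,M,\Phi)$, where $a$ is a profile and $M\in\mathcal E$, with the following properties.

**(M₁)** $M=M_0$ on $J_k$ for large $k$, and $\Phi=\Psi_a+Z$. The kernel $Z$ is smooth. It vanishes near $t=s$, for $t$ outside a compact subset of $(0,\infty)$, and for $\xi$ outside a compact subset of $J$.

**(M₂)** $(-\partial_s-\partial_\xi^2)\Phi=\Phi\star M$ for $\xi<\xi_-$.

**(M₃)** There is $s_0>0$ such that $M(t,s)=M_0(t-s)$ for $t\le s_0$, and $M(t,s_0-z)$ is $\Sigma$-analytic with values in $C^4[0,\pi]$ and parameter $t\ge s_0$.

The triple $(a^0,M_0,\Psi_{a^0})$ is a model. Property (M₃) persists when $s_0$ is decreased.

In any model, the terms of $\Psi_a$ satisfy the boundary conditions. Their series and its image under $-\partial_s-\partial_\xi^2$ converge uniformly in $X$. So (M₂) says that $\Phi(\tau,\cdot)$ solves (4.4) with datum $\sum_ka_k(\tau)f_k$. This datum is invisible, since $\Phi=0$ on $\omega$.

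**Lemma 4.6.** *Assume (M₃), and let $\tau\ge s_0$. Every solution of (4.4) is real analytic on $(-\infty,s_0)$ with values in $X_{-2}$.*

*Proof.* The function $v(z)=\varphi(s_0-z)$ satisfies
$$
v(z)=e^{-zA}\varphi(s_0)+\int_0^ze^{-(z-w)A}\Big[(M_0*v)(w)+\int_{s_0}^\tau M(t,s_0-w)\varphi(t)\,dt\Big]dw.
$$
The successive approximations for this Volterra equation are $\Sigma$-analytic, and they converge uniformly on bounded subsets of $\overline\Sigma$. ∎

### 4.4. Two perturbations of a model

**Lemma 4.7.** *Let $(a,M,\Phi)$ be a model, and let $\beta$ be one of the functions of Lemma 2.3. For large $k$ there is a model $(\tilde a,\tilde M,\tilde\Phi)$ with the same $Z$, with $\tilde a_k=n_k^{2\beta}$, and with $\tilde a_j=a_j$ for $j\ne k$. Moreover, $\tilde M\to M$ in $\mathcal E$ as $k\to\infty$.*

*Proof.* Take $k$ so large that, for $j\ge k-2$, we have $a_j=n_j^{-2}$, and $Z=0$ and $M=M_0$ on $J_j$. On $J_{k-1}$, $J_k$ and $J_{k+1}$, define $\tilde M$ by (4.8) with the profile $\tilde a$. Elsewhere put $\tilde M=M$.

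Each derivative of $\tilde a_k^{\pm1}$ is $O(n_k^3)$, uniformly in $t$. Hence the constants in Lemma 4.4 are still $O(n_k^{-N})$, and $\tilde M\to M$.

Property (M₁) is clear. Property (M₂) holds on the three intervals by construction. It persists elsewhere, because there $\tilde\Phi-\Phi$ is annihilated by $-\partial_s-\partial_\xi^2$ and vanishes on $J$.

For (M₃), decrease $s_0$ so that $\beta=-1$ on $(-\infty,s_0]$. Then $\tilde M=M_0$ for $t\le s_0$. For $t\ge s_0$ and $|j-k|\le1$, equation (4.8) on $J_j$ reads
$$
\tilde M(t,s_0-z)+\int_{s_0}^tK_j(t,r)\tilde M(r,s_0-z)\,dr=L_j(t,s_0-z)-\int_0^zK_j(t,s_0-w)M_0(z-w)\,dw.
$$
The right side is $\Sigma$-analytic, since $K_j$ and $L_j$ depend on $s$ only through the functions $\psi_i(t-s)$ and their derivatives. Solving this Volterra equation in $t$ preserves that property. ∎

We next describe the constraints. For $p\in\{1,2\}$, put
$$
\mathcal L_p=-\partial_\xi^2+p-\widehat M_0(p,\xi),\qquad\widehat M_0(p,\xi)=\int_0^\infty e^{-pz}M_0(z,\xi)\,dz.
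$$
Let $Y_p$ solve $\mathcal L_pY_p=0$ with $Y_p(0)=0$ and $Y_p'(0)=1$. By (4.9), $|\widehat M_0|<\frac14$. Thus $Y_p>0$ on $(0,\pi]$ and $Y_1''/Y_1<Y_2''/Y_2$. In particular, $Y_1$ and $Y_2$ are not proportional on any interval.

Let $\mathcal D_k$ be the space of smooth functions on $[0,\infty)\times J_k$ that vanish for $t$ near $0$ and for $\xi$ near $\partial J_k$. Put
$$
\mathcal Vw(t,\xi)=\int_0^t\Phi(t,s,\xi)\,w(s,\xi)\,ds.
$$
Since $\Phi(t,t,\xi)=a_k(t)f_k(\xi)>0$ on $\overline{J_k}$, differentiation turns $\mathcal Vw=v$ into a Volterra equation of the second kind. Hence $\mathcal V$ is a bijection of $\mathcal D_k$.

If $v=0$ for $t\le t_1$, the same is true of $\mathcal V^{-1}v$, and $\mathcal V^{-1}v$ depends only on the values of $\Phi$ for $s\ge t_1$. On such functions, $\mathcal V^{-1}$ is continuous for $C^\infty$ convergence on bounded time intervals. It also preserves the support in $\xi$.

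A **test** is a quadruple $(k,p,\vartheta,\mu)$ with $k\ge k_0$, $p\in\{1,2\}$, $\vartheta\in C_c^\infty(J_k)$ and $\mu\in C_c^\infty(0,\infty)$. We associate with it
$$
g=(Y_p^2\vartheta')',\qquad w=\mathcal V^{-1}\big(\mu(t)g(\xi)\big).
$$
We say that $(M,\Phi)$ **passes** the test if $\langle\varphi_0,W_Mw(\tau)\rangle=0$ for all $\tau>0$ and all $\varphi_0\in\mathcal I_M(\tau)$.

**Lemma 4.8.** *Let a model $(a,M,\Phi)$ and a test be given. For every sufficiently small $s_1>0$, there are models $(a,\tilde M,\tilde\Phi)$ that pass the test, with $\tilde\Phi=\Phi$ for $s\ge s_1$ and with $\tilde M$ arbitrarily close to $M$.*

*Proof.* **Step (1): construction.** Decrease $s_0$ so that $\mu=0$ on $(-\infty,2s_0]$, and let $0<s_1<s_0$. Let $m(t,\xi)$ solve $\mathcal Vm=\mu(t)$ on $\overline{J_k}$, with $m=0$ for $t\le2s_0$. Then $w=mg$.

For large $t$ we have $\mu(t)=0$ and $\Phi(t,\cdot)=\Psi_{a^0}(t,\cdot)$. The computation leading to (4.8) shows that $m+K_k^0*m$ has compact support in $t$. Summing the Neumann series as in Lemma 4.4, we find that $m$ and all its derivatives are $O(e^{-t/2})$.

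For $z>0$, define
$$
\zeta(z,\xi)=e^{-z-1/z}\,Y_p(\xi)\vartheta(\xi),\qquad\Gamma=\partial_z\zeta-\partial_\xi^2\zeta-M_0*\zeta,
$$
and extend both by zero to $z\le0$. They are smooth and $\Sigma$-analytic, and they are $O(e^{-z/2})$ together with all their derivatives. For $\varepsilon\ne0$, put
$$
\tilde\Phi=\Phi+\varepsilon\,\mu(t)\,\zeta(s_1-s),\qquad\tilde M=M+\varepsilon\,m(t)\,\Gamma(s_1-s).
$$
Then $\tilde M\to M$ in $\mathcal E$ as $\varepsilon\to0$. Property (M₁) holds, and (M₃) holds with $s_1$ in place of $s_0$.

Since $\zeta(s_1-r)m(r)=0$ for every $r$, the function $w$ is unchanged, and $\tilde\Phi\star\tilde M$ has no term in $\varepsilon^2$. Using $\mathcal Vm=\mu$ and $M(r,s)=M_0(r-s)$ for $r\le s_1$, we obtain
$$
\tilde\Phi\star\tilde M-\Phi\star M=\varepsilon\mu(t)\,(\Gamma+M_0*\zeta)(s_1-s)=(-\partial_s-\partial_\xi^2)(\tilde\Phi-\Phi).
$$
This proves (M₂).

**Step (2): analytic continuation.** Let $\varphi_0\in\mathcal I_{\tilde M}(\tau)$. We may assume $\tau>2s_0$, since otherwise $w=0$ on $[0,\tau]$. Let $\tilde\varphi$ and $\varphi$ solve (4.4) with datum $\varphi_0$, for $\tilde M$ and $M$ respectively. They coincide on $[s_1,\tau]$.

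Thus $\varphi$ vanishes on $(s_1,s_0)\times\omega$, while $\tilde\varphi$ vanishes on $(0,s_1)\times\omega$. By Lemma 4.6, both vanish on $\omega$ for all $s<s_1$. Hence $v(z)=(\tilde\varphi-\varphi)(s_1-z)$ vanishes on $\omega$ for all $z\ge0$. It is the mild solution of
$$
v'+Av=M_0*v+\varepsilon\,\Gamma(z)\,q,\qquad v(0)=0,\qquad q=\int_0^\tau m(t)\tilde\varphi(t)\,dt.
$$
Here $q$ is a distribution on $J_k$, and $\Gamma(z)q$ is bounded in $X_{-2}$.

**Step (3): the Laplace transform.** By (4.9) and $\|e^{-zA}\|\le e^{-z}$, we have
$$
\sup_{[0,T]}\|v\|_{-2}\le\tfrac12\sup_{[0,T]}\|v\|_{-2}+c
$$
with $c$ independent of $T$. So $v$ is bounded, and its Laplace transform at $p$ satisfies
$$
\mathcal L_p\hat v=\varepsilon c_p\,q\,\mathcal L_p(Y_p\vartheta)\quad\text{in }X_{-3},\qquad c_p=\int_0^\infty e^{-(p+1)z-1/z}\,dz>0.
$$
Multiply $Y_p$ by a smooth cutoff equal to $1$ near $[0,\xi_-]$ and to $0$ near $[\xi_+,\pi]$, and call the result $Y$. Near $0$ it is a multiple of $\sinh(\sqrt p\,\xi)$, so $Y\in X_3$. Also $\mathcal L_pY\in C_c^\infty(\omega)$, so $\langle\hat v,\mathcal L_pY\rangle=0$.

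Since $Y_p\mathcal L_p(Y_p\vartheta)=-(Y_p^2\vartheta')'=-g$, pairing the equation with $Y$ gives $\langle q,g\rangle=0$. By (4.5), this is $\langle\varphi_0,W_{\tilde M}w(\tau)\rangle=0$. ∎

### 4.5. Proof of Theorem 4.1

**Step (1): the kernel.** Consider the tests in which $\vartheta$ and $\mu$ belong to fixed countable, sequentially dense subsets of $C_c^\infty(J_k)$ and $C_c^\infty(0,\infty)$. List them as $T_1,T_2,\dots$, each infinitely often.

Fix a complete metric on $\mathcal E$. Start from the model $(a^0,M_0,\Psi_{a^0})$ and from a closed ball $\mathcal B_0$ centered at $M_0$ and contained in $\{|M|_{l_0}<\varepsilon_0\}$. At stage $i\ge1$, proceed as follows.

1. Apply Lemma 4.7 with $\beta_i$, at an index $k_i>k_{i-1}$ such that $n_{k_i}^{2\delta_i}\ge i$.
2. Apply Lemma 4.8 with $T_i$ and $s_1<1/i$. Call the resulting model $(a^i,M^i,\Phi^i)$, and let $w_i$ be the function associated with $T_i$.

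Make both perturbations so small that $M^i$ is interior to $\mathcal B_{i-1}$. Then choose a closed ball $\mathcal B_i\subset\mathcal B_{i-1}$, centered at $M^i$ and of positive radius less than $1/i$, on which the conclusion of Lemma 4.3 holds for $w_i$ and $i$.

The kernels $M^i$ converge to some $M\in\bigcap_i\mathcal B_i$. Put
$$
a_{k_i}=n_{k_i}^{2\beta_i}\quad(i\ge1),\qquad a_k=n_k^{-2}\ \text{ for the other }k,\qquad\varphi^\tau=\sum_ka_k(\tau)f_k.
$$
By Lemma 4.2(ii), $\sum_ka_k^i(\tau)f_k\to\varphi^\tau$ in $X_{-2}$. Hence $\Phi^i(\tau,\cdot)$ converges to the solution $\Phi(\tau,\cdot)$ of (4.4) with kernel $M$ and datum $\varphi^\tau$. In particular, $\varphi^\tau\in\mathcal I_M(\tau)$.

For fixed $k$ and $t_1>0$, the restriction of $\Phi^i$ to $\{s\ge t_1,\ \xi\in\overline{J_k}\}$ is independent of $i$ for large $i$. So $\Phi$ is smooth there, and its operator $\mathcal V$ has the properties listed in Section 4.4.

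If $w$ is associated with $\Phi$ and a listed test $T$, then $w_i=w$ for all large $i$ with $T_i=T$. Since $M\in\mathcal B_i$ for these $i$, the pair $(M,\Phi)$ passes $T$. By density, it passes every test.

**Step (2): invisible solutions on $J_k$.** Let $\varphi_0\in\mathcal I_M(\tau)$, with adjoint solution $\varphi$.

A function $g\in C_c^\infty(J_k)$ of mean zero has a primitive $\tilde g\in C_c^\infty(J_k)$. The two linear forms $\tilde g\mapsto\int\tilde g\,Y_p^{-2}$ are independent, so their kernels span $C_c^\infty(J_k)$. Therefore
$$
g=(Y_1^2\vartheta_1')'+(Y_2^2\vartheta_2')'\qquad\text{with }\vartheta_1,\vartheta_2\in C_c^\infty(J_k).
$$
Any element of $\mathcal D_k$ with mean zero in $\xi$ is a $C^\infty$ limit on $[0,\tau]$ of finite sums of products $\mu(t)g(\xi)$, with $g$ of mean zero and with supports in a fixed compact set. It follows that
$$
\int_0^\tau\langle\varphi,w\rangle\,ds=0\quad\text{if }w\in\mathcal D_k\text{ and }\int_{J_k}\mathcal Vw(t,\xi)\,d\xi=0\text{ for all }t.\tag{4.10}
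$$

Now let $w\in\mathcal D_k$ be arbitrary. Fix $\theta\in C_c^\infty(J_k)$ with $\int\theta f_k=1$, and put
$$
\kappa(t)=\int_{J_k}\mathcal Vw(t,\xi)\,d\xi,\qquad y(t)=\frac{\kappa(t)}{a_k(t)}\,\theta,\qquad\tilde w=y'+Ay-\int_0^tM(t,s)y(s)\,ds.
$$
Then $\tilde w\in\mathcal D_k$ and $W_M\tilde w=y$. Applying (4.5) at time $t$ to $\varphi^t$ gives
$$
\int_{J_k}\mathcal V\tilde w(t,\xi)\,d\xi=\langle\varphi^t,y(t)\rangle=\kappa(t).
$$
So (4.10) applies to $w-\tilde w$. With $c_k=\langle\varphi_0,\theta\rangle/a_k(\tau)$, we obtain
$$
\int_0^\tau\langle\varphi,w\rangle\,ds=\langle\varphi_0,y(\tau)\rangle=c_k\kappa(\tau)=c_k\int_0^\tau\langle\Phi(\tau,s),w(s)\rangle\,ds.
$$
Hence $\varphi=c_k\Phi(\tau,\cdot)$ on $(0,\tau)\times J_k$.

**Step (3): the invisible space is a line.** Let $I_k$ be the open interval between $J_k$ and $J_{k+1}$, and let $O$ be the interior of $\overline{J_k\cup I_k}$. By (4.3), the difference $\varphi-c_k\Phi(\tau,\cdot)$ solves the backward heat equation on $(0,\tau)\times O$. It is therefore analytic in $\xi$. It vanishes on $J_k$, and so on $I_k$.

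In the same way, $\varphi-c_{k+1}\Phi(\tau,\cdot)$ vanishes on $I_k$. Since $\varphi^\tau$ does not vanish identically on $I_k$, we get $c_k=c_{k+1}$.

Let $c_*$ be the common value. Then $v=\varphi-c_*\Phi(\tau,\cdot)$ vanishes on $(0,\tau)\times J$. By (4.3), $v(s)=e^{-(\tau-s)A}v(\tau)$ for $0<s<\tau$. Analyticity in $\xi$ gives $v=0$. Consequently,
$$
\mathcal I_M(\tau)=\mathbb R\,\varphi^\tau\qquad\text{for every }\tau>0.
$$

**Step (4): conclusion.** By Lemma 4.2(ii), $\varphi^\tau\in X_{-\alpha}$ if and only if
$$
\sum_in_{k_i}^{4(\beta_i(\tau)-\alpha)}<\infty.
$$
By (2.1) with $\lambda_i=n_{k_i}^2$, this happens exactly when $(\tau,\alpha)\notin S$. The theorem follows from (4.6). ∎

## 5. Approximate controllability for equation (1.1)

Let $\nu\in[0,1)$ and $\phi(0)\in X_\nu$. Put
$$
\mathcal C=\{x\in C([0,\tau];X_\nu):x(0)=\phi(0)\},
$$
and extend each $x\in\mathcal C$ by $\phi$ to negative times. We use the boundedness and continuity assumption $(H_4)$ of [4] in the form in which it enters their proof.

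**(N)** The map $\mathcal N(x)(t)=F(t,x_{\rho(t,x_t)})$ is continuous from $\mathcal C$ to $L^1(0,\tau;X)$, and $\|\mathcal N(x)\|_{L^\infty}\le N_F$ for a constant $N_F$ and all $x\in\mathcal C$.

A mild solution of (1.1) is an $x\in\mathcal C$ such that $x=R(\cdot,0)\phi(0)+W(\mathcal N(x)+Bu)$. Equation (1.1) is **approximately controllable at time $\tau$ in $X_\alpha$** if the values $x(\tau)$ of its mild solutions, for bounded controls, are dense in $X_\alpha$.

**Theorem 5.1.** *Assume that (P₂) and (N) hold. Then (1.1) is approximately controllable at time $\tau$ in $X_\alpha$ if and only if $(\tau,\alpha)\in\mathcal S$.*

*Proof.* All final states lie within a fixed $X_\alpha$-distance of the subspace $\mathcal R(\tau)$. If this subspace is not dense, there are points arbitrarily far from it, so the final states are not dense.

Conversely, let $(\tau,\alpha)\in\mathcal S$, $d\in X_\alpha$ and $\varepsilon>0$. By (P₂), the vectors
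$$
p(x)=d-R(\tau,0)\phi(0)-W\mathcal N(x)(\tau),\qquad x\in\mathcal C,
$$
lie in a compact set $\mathcal K\subset X_\alpha$. Cover $\mathcal K$ by finitely many open balls of radius $\varepsilon$ with centers $W(Bu_j)(\tau)$, and let $(\pi_j)$ be a subordinate partition of unity. Put
$$
u_x=\sum_j\pi_j(p(x))\,u_j,\qquad\mathcal P(x)=R(\cdot,0)\phi(0)+W\big(\mathcal N(x)+Bu_x\big).
$$
If $x_n\to x$, then $W\mathcal N(x_n)\to W\mathcal N(x)$ in $C([0,\tau];X)$. By compactness, the convergence holds in every $C([0,\tau];X_\gamma)$, $\gamma<1$. Thus $\mathcal P:\mathcal C\to\mathcal C$ is continuous, and its range is relatively compact.

Schauder's theorem gives a fixed point $x$. It is a mild solution for the control $u_x$, and
$$
\|x(\tau)-d\|_\alpha=\|W(Bu_x)(\tau)-p(x)\|_\alpha<\varepsilon.\qquad∎
$$

**Corollary 5.2.** *For every $\tau_0>0$ there is a linear part that satisfies the structural assumptions of [4], is approximately controllable at time $\tau_0$ in $X$, and has the following property. For $(\tau,\alpha)\in\Pi$ and any nonlinearity satisfying (N), equation (1.1) is approximately controllable at time $\tau$ in $X_\alpha$ only if $\tau=\tau_0$ and $\alpha=0$.*

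*Proof.* Apply Theorem 3.2 to $S=\{(\tau_0,0)\}$. The space $X$ is a Hilbert space, and $A(t)$ is constant, positive and self-adjoint, with compact inverse. The kernel $G$ is bounded with all its derivatives, and $R(t,s)$ commutes with the powers of $A$. Hence $(R_1)$–$(R_3)$, $(C_1)$–$(C_3)$, $(H_0)$ and $(H_2)$ hold. Condition $(H_1)$ holds for the exponentially weighted phase space of [4, Section 6]. The conclusion follows from Remark 2.1 and Theorem 5.1. ∎

## 6. Application

We return to the heat equation of [4, Section 6], with the potential $-\frac54$ and a kernel that may depend on $\xi$:
$$
\begin{cases}
y_t=y_{\xi\xi}-\frac54y+\displaystyle\int_0^tC(t,s,\xi)\,y_{\xi\xi}(s,\xi)\,ds+\chi_\omega u+h\big(t,y(r(t),\xi),y_\xi(r(t),\xi)\big),\\
r(t)=t-\sigma\big(\|y(t)\|_{L^2}\big),\\
y(t,0)=y(t,\pi)=0,\qquad y(t)=\phi(t)\ \text{ for }t\le0.
\end{cases}\tag{6.1}
$$
The delay has the form used in the abstract formulation of [4]. We assume that $h$ is bounded and continuous, that $\sigma\ge0$ is continuous, and that $\phi\in C((-\infty,0];H_0^1(0,\pi))$.

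Then (N) holds with $\nu=\frac12$. Indeed, if $y_n\to y$ in $\mathcal C$, the delayed states converge in $H_0^1$ at each time, and dominated convergence applies. Put $C_0(t,s)=\frac14e^{-(t-s)}$.

**Theorem 6.1.** *Let $\omega\subsetneq(0,\pi)$ be a nonempty open interval. Let $S$ be admissible, $l\in\mathbb N$ and $\varepsilon>0$. There is a smooth kernel $C>0$, bounded together with all its derivatives and satisfying $|C-C_0|_l<\varepsilon$, with the following property. For all $h$, $\sigma$ and $\phi$ as above and all $(\tau,\alpha)\in\Pi$, equation (6.1) is approximately controllable at time $\tau$ in $D(A_D^\alpha)$ if and only if $(\tau,\alpha)\in S$.*

*Proof.* We reverse MacCamy's transformation, see [8, Section 2]. Kernels are identified with Volterra operators in time, and $\mathbf 1$ denotes the constant kernel $1$.

**Step (1): the kernel.** Take $M$ from Theorem 4.1, with $|M|_l$ small and less than $\frac1{16}$. Define
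$$
H(t,s,\xi)=\tfrac14e^{-(t-s)/4}+\int_s^tM(t,r,\xi)\,e^{-(r-s)/4}\,dr,
$$
$$
C_1=\sum_{j\ge1}H^{\star j},\qquad C=e^{-(t-s)}C_1.
$$
The integral is at most $4|M|_0e^{-(t-s)/4}$ in absolute value. Hence $H>0$ and $C>0$. Moreover,
$$
H(t,t)=\tfrac14,\qquad\partial_sH=\tfrac14H-M,\qquad(I-H)(I+C_1)=I.\tag{6.2}
$$

Put $\Lambda=M\star\mathbf 1$. This kernel is flat, and its derivatives of order at most $j$ are bounded by $2|M|_j$. From (6.2) we get $(I-H)(I+\frac14\mathbf 1)=I-\Lambda$. Therefore $I+C_1=(I+\frac14\mathbf 1)(I-\Lambda)^{-1}$, that is,
$$
C-C_0=\Lambda_1+C_0\star\Lambda_1,\qquad\Lambda_1=\sum_{j\ge1}\big(e^{-(t-s)}\Lambda\big)^{\star j}.
$$
By Lemma 4.4, all norms of $C-C_0$ are finite, and $|C-C_0|_l\le c_l|M|_l$. This is less than $\varepsilon$ if $M$ is chosen small enough. In particular, $(R_1)$–$(R_3)$ hold for $G(t,s)=C(t,s,\cdot)\partial_\xi^2$.

**Step (2): equivalence with (4.1).** Let $y$ be a strict solution of the linear part of (6.1), with source $f$ and initial value $y_0$. Then $z=e^ty$ satisfies
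$$
z_t+\tfrac14z=(I+C_1)z_{\xi\xi}+e^tf.
$$
Apply $I-H$, integrate by parts in time and use (6.2). This gives
$$
z_t=z_{\xi\xi}+\int_0^tM(t,s)z(s)\,ds+(I-H)(e^tf)-H(t,0)y_0.\tag{6.3}
$$
By density and continuous dependence, (6.3) also holds for mild solutions. So (P₂), which holds for (4.1) by Remark 2.1, holds for (6.1).

The operator $I-H$ acts pointwise in $\xi$. Hence $f\mapsto(I-H)(e^tf)$ is a bijection of $L^\infty(0,\tau;L^2(\omega))$. The linear part of (6.1) therefore has the same spaces $\mathcal R(\tau)$ as (4.1), and its controllability set is $S$. Theorem 5.1 completes the proof. ∎

The unperturbed kernel $C_0$ corresponds to $M=0$, that is, to the classical heat equation. Its controllability set is all of $\Pi$. We finish with some of the behaviors that occur arbitrarily close to it.

**Proposition 6.2.** *Under the assumptions of Theorem 6.1, each of the following holds for some smooth positive kernel $C$ with $|C-C_0|_l<\varepsilon$.*

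1. *Equation (6.1) is approximately controllable in $L^2(0,\pi)$ at time $\tau$ if and only if $\tau\in E$, where $E\subset(0,\infty)$ is any prescribed $G_\delta$ set. For example, $E$ may consist of the positive irrational numbers, of the positive Liouville numbers, or of a single point.*
2. *Equation (6.1) is approximately controllable in $L^2(0,\pi)$ at every time, and at no time in any $D(A_D^\alpha)$ with $0<\alpha<1$.*
3. *Equation (6.1) is approximately controllable at time $\tau$ in $D(A_D^\alpha)$, $0\le\alpha<1$, if and only if $\alpha\le\gamma(\tau)$, where $\gamma:(0,\infty)\to[0,1)$ is any prescribed continuous function.*

*On the other hand, no linear part satisfying (P₁) is approximately controllable in $X$ exactly at the positive rational times.*

*Proof.* Apply Theorem 6.1 to $E\times[0,1)$, to $(0,\infty)\times\{0\}$ and to $\{(\tau,\alpha)\in\Pi:\alpha\le\gamma(\tau)\}$. The last assertion follows from Theorem 3.1, since by Baire's theorem the positive rationals do not form a $G_\delta$ set. ∎
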